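\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\n}[1]{\left\|#1\right\|}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{How many approximate solutions replace\\ the noise level in an ill-posed problem?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study methods for ill-posed problems which do not use the noise level and return a list of $K$ approximate solutions, the error being that of the best one. For $K=1$ convergence is excluded by Bakushinskii's veto. Let the operator be linear and bounded between Hilbert spaces, with non-closed range. We prove that the smallest error which $K$ candidates can guarantee for all solutions of norm at most $\rho$, as arbitrary noise tends to zero, is exactly $\rho/(2\sqrt K)$. This value is attained by the chord rule, which takes the midpoints of equal chords of the Tikhonov path. For each individual right-hand side the rule gives a shortest list that is guaranteed to match, up to a prescribed tolerance, the best Tikhonov approximation with parameter above a given bound.

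For injective, possibly nonlinear operators in Banach spaces which satisfy a lower semicontinuity condition, we determine the optimal error within a factor 2. Under the same condition a convergent list of length $K$ exists if and only if the set of admissible solutions is a union of $K$ sets on which the inverse operator is continuous. For injective weak$^*$-to-norm continuous operators on the unit ball of the dual of a separable space, the optimal error does not depend on the operator. It equals $K^{-1/p}/2$ in $\ell^p$, $1\le p<\infty$, and in general its decay exponent is given by the Szlenk index.
\end{abstract}

\section{Introduction}

Consider the equation
\begin{equation}\label{eq}
Au=f_*,\qquad f_*\in{\cal R}(A),
\end{equation}
where $H$, $F$ are real Hilbert spaces and $A\in{\cal L}(H,F)$. Its minimum norm solution $u_*\in{\cal N}(A)^\perp$ is to be approximated from a perturbed right-hand side $f$, and no bound for $\n{f-f_*}$ is available. The Tikhonov approximations for perturbed and exact data are
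\[
u_\alpha=(\alpha I+A^*A)^{-1}A^*f,\qquad u^+_\alpha=(\alpha I+A^*A)^{-1}A^*f_* ,
\]
and $u^+_\alpha\to u_*$ as $\alpha\to0$ (see \cite{EHN}). As in \cite{RH20} we write
\[
e(\alpha):=\n{u_\alpha-u_*}\ \le\ e_1(\alpha):=\n{u^+_\alpha-u_*}+\n{u_\alpha-u^+_\alpha}.
\]

If ${\cal R}(A)$ is not closed, then no approximation computed from $f$ alone converges for all solutions and all perturbations. This is the veto of Bakushinskii \cite{Bak}. Raus and H\"amarik \cite{RH18,RH20} found that a guarantee nevertheless holds for a \emph{set} of approximations. Whatever the noise, some local minimizer of the quasi-optimality function $\psi_{\rm Q}(\alpha)=\alpha\n{du_\alpha/d\alpha}$ is a nearly optimal parameter. Their tables report at most ten local minimizers, so that in practice a short list takes the place of the noise level. Their theorem gives no bound for the length of this list other than the size of the parameter grid. It is therefore natural to ask how many candidates are really needed, and which ones should be taken.

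By a \emph{$K$-list method} we mean an arbitrary mapping $R$ which assigns to every $f\in F$ a non-empty set $R(f)\subset H$ of at most $K$ elements. Its \emph{limiting error} at the solution $u$, and the optimal limiting error on a set $M$ of solutions, are
\begin{equation}\label{def}
E_R(u):=\lim_{\delta\to0}\ \sup_{\n{f-Au}\le\delta}\dist(u,R(f)),\qquad
\eps_K(M):=\inf_R\ \sup_{u\in M}E_R(u).
\end{equation}
We say that $R$ \emph{converges on $M$} if $E_R(u)=0$ for all $u\in M$. The limit in (\ref{def}) is taken for each fixed solution, so a regularization method using $\delta$ has limiting error zero. Thus $\eps_K(M)$ measures only the effect of not knowing $\delta$.

Let $B_\rho:=\{u\in{\cal N}(A)^\perp:\n{u}\le\rho\}$. Our main result is that for every operator with non-closed range and every $K\geq1$
\begin{equation}\label{main}
\eps_K(B_\rho)=\frac{\rho}{2\sqrt K}.
\end{equation}
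Exactly $\lceil\rho^2/(4\eps^2)\rceil$ candidates are needed for limiting error $\eps$, however mildly or severely ill-posed the problem is. The optimal list is formed from Tikhonov approximations by a simple rule, which also has a non-asymptotic guarantee. For any $f$ and any $K>\n{u_*}^2/\eps^2$, one of its first $K$ candidates has error at most $\inf_{\alpha>0}e(\alpha)+\eps$.

The lower bound in (\ref{main}) comes from a criterion which extends Bakushinskii's theorem from one candidate to $K$ candidates. It holds for injective nonlinear operators in Banach spaces under the lower semicontinuity condition (\ref{L}) below. For completely continuous injective operators on a ball of a separable reflexive space it shows that the necessary number of candidates is, up to a constant factor in the accuracy, the Szlenk index of the ball. We do not treat the selection of one element from the list; by the veto this requires further information.

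The paper is arranged as follows. Section 2 recalls earlier work. In Section 3 we introduce the chord rule and prove that its lists are the shortest possible. Section 4 contains the general criterion. In Section 5 we prove (\ref{main}) and give lower bounds for Gaussian noise, discretized problems and convergence rates. Section 6 is devoted to balls in Banach spaces.

\section{Known results on regularization without the noise level}

\subsection{Methods giving one approximation}

Positive results for a single approximation restrict the problem. Convergence of the quasi-optimality criterion and related rules is known under Muckenhoupt-type conditions on the noise \cite{KiNe,Ki}, and in the mean for random solutions and noise \cite{BaRe}. Other convergent methods use whiteness of the noise \cite{Ja} or repeated measurements \cite{HJP}. Ivanov's quasi-solutions \cite{Iv} need no noise level if the solution lies in a known compact set. In Hilbert space they also converge if $\n{u_*}$ is known exactly (see e.g.\ \cite{LW}). Our upper bounds can be viewed as quantitative forms of the last fact.

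\subsection{Methods giving several approximations}

The closest earlier result is Theorem 3 of \cite{RH20} (arXiv numbering; see also \cite{RH18}). Let $L_{\min}$ be the set of local minimizers of $\psi_{\rm Q}$ on a geometric grid with quotient $q$ in $[\alpha_{\min},\alpha_{\max}]$. Then
\[
\min_{\alpha\in L_{\min}}e(\alpha)\le q^{-1}\Bigl(1+c_q\ln\frac{\alpha_{\max}}{\alpha_{\min}}\Bigr)
\min_{\alpha_{\min}\le\alpha\le\alpha_{\max}}e_1(\alpha),\qquad c_q=\frac{q^{-1}-1}{\ln q^{-1}}.
\]
An error bound $c\inf_\alpha e_1(\alpha)$ with moderate $c$ is called there \emph{pseudooptimal}. We know of no earlier sharp bounds for the length of such lists. Lists are also used in robust statistics \cite{CSV} and in finite-dimensional Bayesian estimation \cite{ZGSR}, where the rate in $K$ depends on the dimension.

Several tools come from other fields. Counting the jumps of a family by the increments of a norm is familiar from ergodic theory \cite{AR}. The derived sets of Section 4 are a variant of those of Szlenk \cite{Sz} and of the oscillation rank \cite{KL}. For threshold zero they are Hertling's levels of discontinuity, which Ziegler \cite{Zi} compares with the number of continuous pieces of a function; the chain in our Lemma \ref{chain} is related to his flags. In Section 6 we use Lancien's submultiplicativity argument (see \cite[Lemma 2.1]{GKL}) and a renorming theorem from \cite{GKL}, which refines \cite{KOS}.

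\section{The chord rule}

In this section $A$ and $f$ are arbitrary. We put $u_\infty:=0$, so that $\alpha\mapsto u_\alpha$ is continuous on $(0,\infty]$. We begin with an elementary property of this path.

\begin{lemma}\label{path}
For $\infty\ge\alpha\ge\beta\ge\gamma>0$ we have
\begin{align}
\n{u_\alpha-u_\beta}^2+\n{u_\beta-u_\gamma}^2&\le\n{u_\alpha-u_\gamma}^2,\label{pyth}\\
\n{u_\beta-\tfrac12(u_\alpha+u_\gamma)}&\le\tfrac12\n{u_\alpha-u_\gamma}.\label{thales}
\end{align}
If $A^*f\ne0$, then different parameters give different approximations.
\end{lemma}
\begin{proof}
The element $a:=u_\beta-u_\alpha$ equals $g(A^*A)A^*f$ with $g(\lambda)=(\beta+\lambda)^{-1}-(\alpha+\lambda)^{-1}\ge0$. For $\beta<\alpha$ the function $g$ is strictly positive, which gives the last assertion. The element $b:=u_\gamma-u_\beta$ has the same form, hence $\langle a,b\rangle\ge0$. Therefore $\n{a}^2+\n{b}^2\le\n{a+b}^2$ and $\n{a-b}\le\n{a+b}$. These are (\ref{pyth}) and (\ref{thales}).
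\end{proof}

Taking $\alpha=\infty$ in (\ref{pyth}) gives
\begin{equation}\label{energy}
\n{u_\beta-u_\gamma}^2\le\n{u_\gamma}^2-\n{u_\beta}^2\qquad(\beta\ge\gamma).
\end{equation}
So a bounded path has a limit $u_0$ as $\alpha\to0$, and then Lemma \ref{path} holds also for $\gamma=0$.

\medskip
\textbf{Chord rule.} Fix a tolerance $\eps>0$ and put $\alpha_0=\infty$. For $j=1,2,\dots$ let $\alpha_j\in(0,\alpha_{j-1})$ be the solution of the equation
\[
\n{u_{\alpha_j}-u_{\alpha_{j-1}}}=2\eps .
\]
If there is no solution, put $\alpha_j=0$ and stop after this step. The candidates are the midpoints
\[
v_j:=\tfrac12\bigl(u_{\alpha_{j-1}}+u_{\alpha_j}\bigr).
\]
We denote by $R_{\eps,K}(f)$ the set of the first $K$ candidates, or of all candidates if there are fewer.
\medskip

By Lemma \ref{path} the equation has at most one solution. If it has none, the path is bounded and the last chord has length at most $2\eps$. By (\ref{energy}),
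\begin{equation}\label{count}
\n{u_{\alpha_j}}^2\ge4\eps^2j\qquad\text{whenever }\alpha_j>0 .
\end{equation}
Since $\n{u_\alpha}\le\n{A^*f}/\alpha$, either the rule stops or $\alpha_j\to0$. Hence the number
\[
N(\alpha):=\min\{j\ge1:\alpha_j\le\alpha\}
\]
is finite for each $\alpha\in(0,\infty)$.

\begin{theorem}\label{chord}
The chord rule has the following properties.
\begin{enumerate}
\item For every $f$ and $\alpha\in(0,\infty)$ the set $V=\{v_1,\dots,v_{N(\alpha)}\}$ satisfies
\begin{equation}\label{oracle}
\dist(u_*,V)\le\inf_{\beta\ge\alpha}e(\beta)+\eps\qquad\text{for all }u_*\in{\cal N}(A)^\perp ,
\end{equation}
and $N(\alpha)\le\max\{1,\lceil\n{u_\alpha}^2/(4\eps^2)\rceil\}$.
\item For the same $f$ and $\alpha$, no set $V\subset H$ with fewer than $N(\alpha)$ elements satisfies (\ref{oracle}).
\item If $\n{u_*}+\inf_{\alpha>0}e(\alpha)<2\eps\sqrt K$, in particular if $K>\n{u_*}^2/\eps^2$, then
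\[
\dist(u_*,R_{\eps,K}(f))\le\inf_{\alpha>0}e(\alpha)+\eps .
\]
\item If $\n{u_*}\le2\eps\sqrt K$, then $E_{R_{\eps,K}}(u_*)\le\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $N=N(\alpha)$. Every $\beta\ge\alpha$ lies in $[\alpha_j,\alpha_{j-1}]$ for some $j\le N$, and then $\n{u_\beta-v_j}\le\eps$ by (\ref{thales}). This gives (\ref{oracle}). If $N\ge2$, then $A^*f\neq0$ and $\alpha<\alpha_{N-1}$. By (\ref{energy}) and (\ref{count}),
\[
\n{u_\alpha}^2>\n{u_{\alpha_{N-1}}}^2\ge4\eps^2(N-1),
\]
which proves assertion 1.

In assertion 2 we may assume $N\ge2$. By Lemma \ref{path},
\begin{equation}\label{strict}
\n{u_\beta-u_{\alpha_j}}>2\eps\qquad\text{if }0<\beta<\alpha_{j+1},\quad 0\le j\le N-2 .
\end{equation}
Put $\beta_{N-1}=\alpha<\alpha_{N-1}$. For $j=N-2,\dots,1$ use (\ref{strict}) and continuity to choose $\beta_j\in(\alpha_{j+1},\alpha_j)$ with $\n{u_{\beta_{j+1}}-u_{\beta_j}}>2\eps$. With $\beta_0=\infty$ this inequality holds for $j=0$ too. By (\ref{pyth}) all mutual distances of the $N$ points $u_{\beta_j}$ exceed $2\eps$. For $u_*=u_{\beta_j}$ the infimum in (\ref{oracle}) vanishes. So each of these points is within distance $\eps$ of $V$, and no element of $V$ can serve two of them.

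Under the condition of assertion 3, every $\alpha$ for which $e(\alpha)$ is close enough to the infimum satisfies $\n{u_\alpha}\le\n{u_*}+e(\alpha)<2\eps\sqrt K$. Then $N(\alpha)\le K$ and (\ref{oracle}) applies. The particular case follows from $\inf_\alpha e(\alpha)\le\n{u_*}$.

Finally let $\n{u_*}\le2\eps\sqrt K$ and fix $\alpha>0$. We have
\[
\n{u^+_\alpha}\le\frac{\n{A}^2}{\alpha+\n{A}^2}\n{u_*}<2\eps\sqrt K ,
\]
and $u_\alpha\to u^+_\alpha$ as $f\to f_*$. Hence $N(\alpha)\le K$ for all $f$ near $f_*$, and (\ref{oracle}) gives $E_{R_{\eps,K}}(u_*)\le\n{u^+_\alpha-u_*}+\eps$. It remains to let $\alpha\to0$.
\end{proof}

\begin{remark}
A chord is not longer than its arc, so also
$N(\alpha)\le1+(2\eps)^{-1}\int_\alpha^\infty\psi_{\rm Q}(\beta)\,\beta^{-1}d\beta$.
If the points $u_{\alpha_0},\dots,u_{\alpha_{N(\alpha)}}$ are used instead of the midpoints, then by (\ref{pyth}) the estimate (\ref{oracle}) holds with $\sqrt2\,\eps$ in place of $\eps$.
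\end{remark}

\section{A criterion for arbitrary operator equations}

Let $X$ be a Banach space, $M\subset X$ a non-empty set, $(Y,d)$ a metric space and $G:M\to Y$ an injective mapping. For the equation $Gu=f_*$ we define list methods, $E_R$ and $\eps_K(M)$ as in (\ref{def}), with $d(f,Gu)$ in place of $\n{f-Au}$. We assume that for all $z_n,u,x\in M$
\begin{equation}\label{L}
Gz_n\to Gu\quad\Longrightarrow\quad\n{u-x}\le\liminf_{n\to\infty}\n{z_n-x}.
\end{equation}
This holds whenever every bounded sequence $z_n\in M$ with $Gz_n\to Gu$ converges to $u$ weakly (or weak$^*$, if $X$ is a dual space). In particular it holds if $X$ is reflexive and $G$ is weakly sequentially closed, as is usually assumed in nonlinear Tikhonov regularization \cite{EHN}. It holds for equation (\ref{eq}) and every $M\subset{\cal N}(A)^\perp$.

For $s\ge0$ and $S\subset M$ we define the set of points at which the problem on $S$ has an instability larger than $s$:
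\[
D_s(S):=\Bigl\{u\in S:\ \text{there are }z_n\in S\text{ with }Gz_n\to Gu,\ \liminf_{n\to\infty}\n{z_n-u}>s\Bigr\}.
\]
This set increases with $S$ and decreases with $s$. We denote the $K$-fold iterate by $D_s^K$ and put
\[
\sigma_K(M):=\inf\{s\ge0:D^K_s(M)=\emptyset\}\in[0,\infty].
\]
To bound $\sigma_K$ from below we will use the following immediate consequence of the definition:
\begin{equation}\label{test}
S_0\subset M,\quad S_{k+1}\subset D_s(S_k)\ \ (0\le k<K),\quad S_K\ne\emptyset
\quad\Longrightarrow\quad\sigma_K(M)\ge s .
\end{equation}

\begin{lemma}\label{chain}
Let (\ref{L}) hold and $0\le\eps<\infty$. If a $K$-list method $R$ satisfies $E_R(u)\le\eps$ for all $u\in M$, then $D^K_{2\eps}(M)=\emptyset$.
\end{lemma}
\begin{proof}
Write $M_k=D^k_{2\eps}(M)$ and suppose that $M_K\neq\emptyset$. For $k=0,\dots,K$ we construct points $x_k\in M_{K-k}$, numbers $\eta_0\ge\dots\ge\eta_K>0$ and open sets $V_0\supset\dots\supset V_K$ in $Y$ such that
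\begin{align}
&\n{x_k-x_i}>2\eps+2\eta_i\quad\text{for }i<k,\label{c1}\\
&Gx_k\in V_k,\qquad\dist(x_k,R(f))<\eps+\eta_k\quad\text{for all }f\in V_k.\label{c2}
\end{align}
Start with any $x_0\in M_K$ and put $V_{-1}=Y$, $\eta_{-1}=1$.

Let $k<K$ and let $x_k\in M_{K-k}$ satisfy (\ref{c1}) and $Gx_k\in V_{k-1}$. By the definition of $M_{K-k}$ there are $z_n\in M_{K-k-1}$ and $\eta_k\in(0,\eta_{k-1}]$ with
\[
Gz_n\to Gx_k,\qquad\liminf\n{z_n-x_k}>2\eps+2\eta_k .
\]
Since $E_R(x_k)\le\eps$, some open set $V_k\subset V_{k-1}$ satisfies (\ref{c2}). For $i<k$, condition (\ref{L}) gives
\[
\liminf\n{z_n-x_i}\ge\n{x_k-x_i}>2\eps+2\eta_i .
\]
So for large $n$ the point $x_{k+1}:=z_n$ satisfies (\ref{c1}) and $Gx_{k+1}\in V_k$. At the last step we put $\eta_K=\eta_{K-1}$ and choose $V_K\subset V_{K-1}$ satisfying (\ref{c2}).

The element $f=Gx_K$ lies in all the sets $V_k$. Two of the $K+1$ points, say $x_i$ and $x_k$ with $i<k$, have a common nearest element in $R(f)$. By (\ref{c2}), $\n{x_k-x_i}<2\eps+\eta_i+\eta_k\le2\eps+2\eta_i$. This contradicts (\ref{c1}).
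\end{proof}

\begin{theorem}\label{crit}
Let $G$ be injective and satisfy (\ref{L}).
\begin{enumerate}
\item For every $K\ge1$,
\begin{equation}\label{two}
\tfrac12\,\sigma_K(M)\le\eps_K(M)\le\sigma_K(M).
\end{equation}
\item The following statements are equivalent:
\begin{itemize}
\item[(a)] some $K$-list method converges on $M$;
\item[(b)] $D_0^K(M)=\emptyset$;
\item[(c)] $M$ is a union of $K$ sets $S$ such that the restriction of $G^{-1}$ to $G(S)$ is continuous.
\end{itemize}
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma \ref{chain} gives the left inequality in (\ref{two}) and, with $\eps=0$, the implication (a)$\Rightarrow$(b).

For the right inequality let $\sigma_K(M)<s<s'$ and $M_k=D^k_s(M)$. The layers $M_k\setminus M_{k+1}$, $0\le k<K$, form a partition of $M$. For each $u\in M_k\setminus M_{k+1}$ there is $\delta(u)>0$ such that
\[
v\in M_k,\quad d(Gv,Gu)\le2\delta(u)\quad\Longrightarrow\quad\n{v-u}\le s' .
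\]
Put $T_k(f)=\{u\in M_k\setminus M_{k+1}:d(Gu,f)\le\delta(u)\}$. If $u,v\in T_k(f)$ and $\delta(v)\le\delta(u)$, then $d(Gv,Gu)\le2\delta(u)$. Hence $\diam T_k(f)\le s'$. Let $R(f)$ consist of one element from each non-empty $T_k(f)$, and let $R(f)=\{0\}$ if all of them are empty. Every $u\in M$ belongs to some $T_k(f)$ as soon as $d(Gu,f)\le\delta(u)$. Thus $E_R(u)\le s'$, and (\ref{two}) follows.

If (b) holds, the layers $D_0^k(M)\setminus D_0^{k+1}(M)$, $0\le k<K$, have the property required in (c).

To prove (c)$\Rightarrow$(a) it suffices to construct one convergent candidate $r(f)$ for each non-empty set $S$ in (c). The sets
\[
W_n=\{v\in S:d(Gv,f)\le\dist(f,G(S))+1/n\}
\]
are non-empty and decreasing. Let $\Delta=\lim_n\diam W_n\in[0,\infty]$. If $\Delta=0$, let $r(f)$ be the common point of their closures. Otherwise take for $r(f)$ any point of a set $W_n$ with $\diam W_n\le2\Delta$. In both cases $\dist(r(f),W_m)\le2\Delta$ for all large $m$. Now let $u\in S$, $\delta>0$, $d(f,Gu)\le\delta$ and
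\[
\omega(\delta):=\sup\{\n{v-u}:v\in S,\ d(Gv,Gu)\le3\delta\}.
\]
For $m\ge1/\delta$ the set $W_m$ lies within distance $\omega(\delta)$ of $u$. Therefore $\Delta\le2\omega(\delta)$ and $\n{r(f)-u}\le5\omega(\delta)$. By (c), $\omega(\delta)\to0$ as $\delta\to0$.
\end{proof}

For $K=1$ the equivalence of (a) and (c) is Bakushinskii's theorem. For $K>1$ the good member of a convergent list may change with the noise. The theorem shows that this freedom gives nothing: one can always arrange that each solution is served by one fixed member.

\begin{remark}
Condition (\ref{L}) cannot be omitted from Theorem \ref{crit} (compare \cite[Proposition 8]{Zi}). Let $M\subset\mathbb R^2$ be the graph of the indicator function of the rationals and let $G$ be the first coordinate. Two candidates converge on $M$, although $D_s(M)=M$ for $s<1$.
\end{remark}

\section{Optimality of the chord rule among all methods}

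We return to equation (\ref{eq}) and write $|A|=(A^*A)^{1/2}$. If ${\cal R}(A)$ is not closed, zero is an accumulation point of the spectrum of $|A|$. We then fix disjoint intervals $[t_n/2,t_n]$ with $t_n\downarrow0$, and unit vectors $\varphi_n$ in the corresponding spectral subspaces of $|A|$. The sequence $\varphi_n\in{\cal N}(A)^\perp$ is orthonormal and $\n{A\varphi_n}\le t_n$.

\begin{theorem}\label{exact}
Let ${\cal R}(A)$ be non-closed. If the closure of a set $M\subset{\cal N}(A)^\perp$ contains a ball of radius $\rho$ of the space ${\cal N}(A)^\perp$, then $\eps_K(M)\ge\rho/(2\sqrt K)$. Moreover
\[
\eps_K(B_\rho)=\frac{\rho}{2\sqrt K},
\]
and this value is attained by the chord rule with $\eps=\rho/(2\sqrt K)$.
\end{theorem}
\begin{proof}
Let $x$ be the centre of the ball, $0<s<h<\rho/\sqrt K$ and
\[
S_k=\{u\in M:\n{u-x}^2<\rho^2-kh^2\},\qquad0\le k\le K .
\]
The set $S_K$ is non-empty. Let $u\in S_{k+1}$. Since $\varphi_n\to0$ weakly,
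\[
\n{u+h\varphi_n-x}^2\to\n{u-x}^2+h^2<\rho^2-kh^2 .
\]
So for large $n$ there are $z_n\in S_k$ with $\n{z_n-u-h\varphi_n}\to0$. Then $Az_n\to Au$ and $\n{z_n-u}\to h$, whence $u\in D_s(S_k)$. By (\ref{test}) we get $\sigma_K(M)\ge\rho/\sqrt K$, and (\ref{two}) gives the lower bound. The upper bound is assertion 4 of Theorem \ref{chord}.
\end{proof}

\begin{remark}
Suppose that a method receives, besides $f$, one of $K$ possible messages, chosen with full knowledge of $u_*$ and $f$. The message may be, for example, a coarse value of the noise level. The $K$ possible outputs form a list. So limiting error $\eps$ on $B_\rho$ requires $\lceil\rho^2/(4\eps^2)\rceil$ possible messages, whatever they describe.
\end{remark}

The order $K^{-1/2}$ cannot be improved even if the constant is allowed to depend on the solution.

\begin{corollary}
Let ${\cal R}(A)$ be non-closed, let $R_K$ be a $K$-list method for each $K$, and let $0<a_K\to0$. The solutions $u$ with $E_{R_K}(u)=O(a_K/\sqrt K)$ form a set of first category in ${\cal N}(A)^\perp$.
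\end{corollary}
\begin{proof}
They form the union over $m\in\mathbb N$ of the sets $\{u:E_{R_K}(u)\le ma_K/\sqrt K\text{ for all }K\ge m\}$. By Theorem \ref{exact} each of these sets is nowhere dense.
\end{proof}

The lower bound persists for centred Gaussian noise of unknown covariance, even if accuracy is required only in probability.

\begin{theorem}
Let ${\cal R}(A)$ be non-closed, let $R$ consist of $K$ Borel mappings $F\to H$, and let $0<\eps<\rho/(2\sqrt K)$. Then there are $u\in B_\rho$ and centred Gaussian elements $\xi_n$ of $F$ such that
\[
\mathsf E\n{\xi_n}^2\to0,\qquad\limsup_{n\to\infty}\mathsf P\{\dist(u,R(Au+\xi_n))>\eps\}>0 .
\]
\end{theorem}
\begin{proof}
Assume the contrary. Fix $h\in(2\eps,\rho/\sqrt K)$ and $\eta=1/(2K+2)$. With independent standard normal variables $g_i$ put
\[
Z_n=hn^{-1/2}\sum_{n^2\le i<n^2+n}g_i\varphi_i .
\]
These elements are independent and mutually orthogonal, $\mathsf E\n{AZ_n}^2\to0$, and $\n{Z_n}\to h$ in probability. We use only indices $n$ so large that
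\begin{equation}\label{Z}
2\eps<\n{Z_n}\le\rho/\sqrt K
\end{equation}
holds with probability at least $1-\eta$.

For $n_1<\dots<n_{K+1}$ let $U_0=0$ and $U_k=Z_{n_1}+\dots+Z_{n_k}$, and consider the events
\[
\Omega_k=\{U_k\in B_\rho,\ \dist(U_k,R(AU_{K+1}))>\eps\},\qquad0\le k\le K .
\]
Fix $n_1,\dots,n_k$ and take any sequence of choices of the remaining indices with $n_{k+1}\to\infty$. The noise $A(U_{K+1}-U_k)$ is centred Gaussian and independent of $U_k$, and its second moment tends to zero. Conditioning on $U_k$, our assumption and dominated convergence give $\mathsf P(\Omega_k)\to0$. Hence $\mathsf P(\Omega_k)\le\eta$ for all large $n_{k+1}$, whatever the later indices are. Choosing the indices successively, we obtain this bound for all $k$.

With probability at least $1-(2K+1)\eta>0$, no $\Omega_k$ occurs and (\ref{Z}) holds for $n_1,\dots,n_K$. Then $U_0,\dots,U_K$ lie in $B_\rho$, their mutual distances exceed $2\eps$, and each of them is within distance $\eps$ of the set $R(AU_{K+1})$. This is impossible for a set of at most $K$ elements.
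\end{proof}

Since $\inf_\alpha e_1(\alpha)\to0$ as $f\to f_*$, Theorem \ref{exact} shows that for a non-closed range no list of bounded length always contains a pseudooptimal element. The next result is a version which applies also to matrices. If there are $K$ well separated eigenvalues, the additive term in the error bound must be nearly $\rho/(2\sqrt K)$.

\begin{theorem}
Let $\lambda_1>\dots>\lambda_K>0$ be among the eigenvalues of $A^*A$, with $\lambda_i/\lambda_{i+1}\ge\Lambda>1$, and let $c,\eps\ge0$. If a $K$-list method satisfies
\[
\dist(u_*,R(f))\le c\inf_{\alpha>0}e_1(\alpha)+\eps\qquad\text{for all }u_*\in B_\rho,\ f\in F,
\]
then
\[
\eps\ge\frac{\rho}{2\sqrt K}\Bigl(1-\frac{4c}{\sqrt{\Lambda-1}}\Bigr).
\]
\end{theorem}
\begin{proof}
Let $y_i$ be corresponding unit eigenvectors and $h=\rho/\sqrt K$. Put $x_k=h\sum_{i\le k}y_i$ for $0\le k\le K$, and $f=Ax_K$. For $u_*=x_0$ and for $u_*=x_K$ we have $\inf_\alpha e_1(\alpha)=0$. For $u_*=x_k$ with $0<k<K$ take $\alpha=\sqrt{\lambda_k\lambda_{k+1}}$. Then
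\[
\n{u^+_\alpha-u_*}^2\le h^2\sum_{i\le k}\frac{\alpha^2}{\lambda_i^2},\qquad
\n{u_\alpha-u^+_\alpha}^2\le h^2\sum_{i>k}\frac{\lambda_i^2}{\alpha^2},
\]
and both sums are at most $\Lambda^{-1}+\Lambda^{-3}+\dots\le(\Lambda-1)^{-1}$. So each $x_k$ is within distance $\eps+2ch/\sqrt{\Lambda-1}$ of $R(f)$. Two of these points have a common nearest element in $R(f)$, and their distance is at least $h$. Hence $h\le2\eps+4ch/\sqrt{\Lambda-1}$.
\end{proof}

Finally we consider convergence rates on the source sets $M^{(p)}=\{|A|^pv:\n{v}\le1\}$, $p>0$. The quasi-solution on $M^{(p)}$, i.e.\ the minimizer of $\n{Aw-f}$ over this set, has error at most $2\n{f-f_*}^{p/(p+1)}$ for $u_*\in M^{(p)}$, by the interpolation inequality \cite{EHN}. So $K$ candidates can be order optimal on $K$ source sets. They cannot be so on $K+1$ source sets, even up to logarithmic factors.

\begin{theorem}
Let ${\cal R}(A)$ be non-closed, $\n{A}\le1$ and $p_0>\dots>p_K>0$. Let $r_{k-1}>p_k/(p_k+1)$ for $1\le k\le K$, and $r_K>0$. Then no $K$-list method satisfies
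\[
\sup\{\dist(u,R(f)):u\in M^{(p_k)},\ \n{f-Au}\le\delta\}=O(\delta^{r_k})\quad(\delta\to0)
\]
for all $k=0,\dots,K$.
\end{theorem}
\begin{proof}
Suppose that $R$ is such a method. For indices $n_1<\dots<n_K$ put
\[
y_k=K^{-1/2}|A|^{p_k}\varphi_{n_k},\qquad b_k=\n{y_k}\ge K^{-1/2}(t_{n_k}/2)^{p_k},\qquad\delta_k=t_{n_k}^{p_k+1}.
\]
As $n_k\to\infty$ we have $b_k\to0$ and $\delta_k^{r_{k-1}}=o(b_k)$. So the indices can be chosen successively in such a way that $b_k$ and $\delta_k$ decrease and the error of $R$ on $M^{(p_{k-1})}$ at noise level $\delta_k$ is at most $b_k/3$.

Put $x_k=\sum_{i\le k}y_i$ for $0\le k\le K$, and $f=Ax_K$. By orthogonality, $x_k\in M^{(p_k)}$ and $\n{f-Ax_{k-1}}\le\delta_k$. Hence $\dist(x_{k-1},R(f))\le b_k/3$ for $1\le k\le K$. Also $x_K\in R(f)$, since these data are exact and $r_K>0$. For $l\ge k$ both $x_{k-1}$ and $x_l$ are thus within distance $b_k/3$ of $R(f)$, while $\n{x_l-x_{k-1}}\ge b_k$. Therefore $R(f)$ has at least $K+1$ elements, a contradiction.
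\end{proof}

\section{Further results for Banach spaces and nonlinear operators}

Let $B$ be the closed unit ball of a Banach space $X$, and write $\eps_K=\eps_K(B)$, $\sigma_K=\sigma_K(B)$. The list $\{0\}$ shows that $\eps_K\le1$. For linear problems there is a dichotomy: either no finite list has limiting error below $1/2$, or the error decays like a power of $K$.

\begin{theorem}\label{power}
Let $A$ be an injective bounded linear operator from $X$ to a Banach space $Y$, with non-closed range. Assume (\ref{L}) for $G=A$ and $M=B$; this is automatic if $X$ is reflexive. Then there is $\theta\in[0,1]$ such that
\begin{equation}\label{law}
\tfrac12K^{-\theta}\le\eps_K\le C(\theta')K^{-\theta'}\qquad\text{for all }K\ge1,\ \theta'<\theta .
\end{equation}
In particular $\eps_K\ge1/(2K)$, and $\theta>0$ if and only if $\eps_K<1/2$ for some $K$.
\end{theorem}
\begin{proof}
Here $D_s(S)$ is defined for all $S\subset X$. There are unit vectors $y_n$ with $Ay_n\to0$. Applying (\ref{test}) to the sets $S_k=(1-k/K)B$, with the sequences $z_n=u+y_n/K$, gives $\sigma_K\ge1/K$. Clearly $\sigma_K\le2$ and $\sigma_K$ is non-increasing. We claim that
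\begin{equation}\label{sub}
\sigma_{KL}\le\sigma_K\sigma_L .
\end{equation}
For $x\in X$, $r>0$ and open $V\subset Y$ the definition gives
\[
D_{rt}(x+rS)=x+rD_t(S),\qquad D_t(S)\cap A^{-1}(V)=D_t(S\cap A^{-1}(V)).
\]
Let $\sigma_K<s<r$ and $\sigma_L<t$. If $u\in S\setminus D_s(S)$, then $S\cap A^{-1}(V)\subset u+rB$ for some open $V\ni Au$. Hence
\[
D^L_{rt}(S)\cap A^{-1}(V)\subset D^L_{rt}(u+rB)=u+rD^L_t(B)=\emptyset ,
\]
and $u\notin D^L_{rt}(S)$. Thus $D^L_{rt}(S)\subset D_s(S)$ for every $S$. Iteration gives $D^{KL}_{rt}(B)\subset D^K_s(B)=\emptyset$, which proves (\ref{sub}).

Put $\theta=\sup_{K\ge2}\ln(1/\sigma_K)/\ln K$. Then $\theta\in[0,1]$ and $\sigma_K\ge K^{-\theta}$ for all $K$, so the lower bound follows from (\ref{two}). For $\theta'\le0$ the upper bound is trivial. For $0<\theta'<\theta$ choose $L\ge2$ with $\sigma_L\le L^{-\theta'}$. If $L^m\le K<L^{m+1}$ with $m\ge1$, then (\ref{two}) and (\ref{sub}) give
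\[
\eps_K\le\sigma_K\le\sigma_L^m\le(L/K)^{\theta'} .
\]
For $K<L$ we have $\eps_K\le1\le(L/K)^{\theta'}$.
\end{proof}

From now on let $X=Z^*$ be the dual of an infinite-dimensional separable Banach space, and let $G:B\to Y$ be injective and continuous from the weak$^*$ topology to the metric space $Y$. Linearity is not required. For separable reflexive $X$ this means that $G$ is injective and completely continuous; injective compact linear operators are examples.

The ball $B$ is weak$^*$ compact and metrizable, so $G$ is a homeomorphism onto its image and (\ref{L}) holds. For a non-empty weak$^*$ closed set $S\subset B$ let $w_S(f)$ be a quasi-solution, i.e.\ a minimizer of $d(Gw,f)$ over $S$. For $u\in S$ we have $d(Gw_S(f),Gu)\le2d(f,Gu)$, and therefore
\begin{equation}\label{weak}
w_S(f)\to u\ \text{ weak}^*\qquad\text{as }f\to Gu .
\end{equation}

\begin{lemma}\label{kk}
Let $|\cdot|$ be an equivalent weak$^*$ lower semicontinuous norm on $X$, with $|u|\le b$ on $B$. Suppose that for some $c>0$ and $r\ge1$
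\begin{equation}\label{ukk}
w_n\to u\text{ weak}^*,\quad|w_n|\le1,\quad|w_n-u|\to t\quad\Longrightarrow\quad|u|\le1-ct^r .
\end{equation}
Then the list of the quasi-solutions on the sets $\{w\in B:|w|\le jb/K\}$, $j=1,\dots,K$, has limiting error at most $b(cK)^{-1/r}$ on $B$, measured in the norm $|\cdot|$.
\end{lemma}
\begin{proof}
For $u\in B$ take the smallest $j\ge1$ with $|u|\le b_j:=jb/K$. Let $f_n\to Gu$, let $w_n$ be the $j$-th quasi-solution for $f_n$, and let $t$ be a limit point of $|w_n-u|$. By (\ref{weak}) and (\ref{ukk}), $|u|/b_j\le1-c(t/b_j)^r$. Hence $ct^r\le b_j^{r-1}(b_j-|u|)\le b^r/K$.
\end{proof}

We recall what is needed from \cite{GKL}. The Szlenk derivation $\iota_s(S)$ removes from $S\subset B$ all weak$^*$ open sets $V$ with $\diam(S\cap V)\le s$. If $\iota_s^K(B)=\emptyset$ for some finite $K$, the least such $K$ is the Szlenk index ${\rm Sz}(Z,s)$. Suppose that it is finite for all $s>0$. Then the Szlenk power type $p_Z$ is the infimum of the numbers $q$ for which $s^q\,{\rm Sz}(Z,s)$ is bounded on $(0,1)$. Theorem 4.8 of \cite{GKL} states that in this case for every $r>p_Z$ there are $c_0>0$ and an equivalent norm on $Z$ whose dual norm satisfies
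\begin{equation}\label{gkl}
|x|=1,\quad|x_n|=\tau\in(0,1],\quad x_n\to0\text{ weak}^*\quad\Longrightarrow\quad\liminf|x+x_n|\ge1+c_0\tau^r .
\end{equation}

\begin{theorem}\label{banach}
Under the above assumptions on $X=Z^*$ and $G$ the following holds.
\begin{enumerate}
\item The numbers $\eps_K$ do not depend on $G$ and $Y$. They satisfy (\ref{law}) with some $\theta\in[0,1]$.
\item If $\theta>0$, then $\theta=1/p_Z$. For every $r>p_Z$ there is an equivalent norm for which the $K$ quasi-solutions of Lemma \ref{kk} have limiting error $O(K^{-1/r})$, uniformly on $B$.
\item For $X=\ell^p$, $1\le p<\infty$ (with $\ell^1=c_0^*$), we have $\eps_K=\frac12K^{-1/p}$.
\item For $X=L^p(0,1)$, $1<p<\infty$, and $r=\max\{2,p\}$ we have $\frac12K^{-1/r}\le\eps_K\le C_pK^{-1/r}$.
\item For $X=L^\infty(0,1)$ we have $\eps_K=1$ for all $K$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $G'$ be another such mapping and $R'$ a $K$-list method for it. By (\ref{weak}) the method $R(f)=R'(G'w_B(f))$ for $G$ satisfies $E_R\le E_{R'}$ on $B$. By symmetry the optimal errors coincide. One admissible mapping is the compact linear operator $u\mapsto(2^{-i}\langle u,\zeta_i\rangle)_{i\ge1}\in\ell^2$, where the $\zeta_i$ are dense in the unit ball of $Z$. Theorem \ref{power} applies to it, and assertion 1 follows.

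Convergence $Gz_n\to Gu$ in $B$ is the same as weak$^*$ convergence, so $\iota_{3s}(S)\subset D_s(S)\subset\iota_s(S)$ for $S\subset B$, $s>0$. Both derivations are monotone in $S$, hence
\[
\iota^K_{3s}(B)\subset D^K_s(B)\subset\iota^K_s(B).
\]
Thus ${\rm Sz}(Z,3s)\le K$ if $s>\sigma_K$, and $\sigma_K\le s$ if ${\rm Sz}(Z,s)\le K$. For $\theta>0$ it follows from (\ref{two}) and (\ref{law}) that all the indices are finite and $p_Z=1/\theta$. Take the norm from (\ref{gkl}), and let $w_n,u,t$ be as in (\ref{ukk}), with $t>0$. Then $a:=|u|\le1$ and $t\le2$. If $a>0$, apply (\ref{gkl}) to $x=u/a$ and to the elements $w_n-u$ rescaled to norm $\tau=t/2$. Together with convexity this gives
\[
a\bigl(1+c_0(t/2)^r\bigr)\le\liminf\bigl|u+\tfrac a2(w_n-u)\bigr|\le\bigl(1-\tfrac a2\bigr)a+\tfrac a2 ,
\]
that is, $a\le1-2c_0(t/2)^r$. If $a=0$, then $t\le1$. So (\ref{ukk}) holds with $c=\min\{1,2^{1-r}c_0\}$, and Lemma \ref{kk} proves assertion 2.

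Let $X=\ell^p$, with unit vectors $\mathbf e_n$. Let $S_k$ consist of the finitely supported $u$ with $\n{u}^p\le1-k/K$. The sequences $z_n=u+K^{-1/p}\mathbf e_n$ and (\ref{test}) give $\sigma_K\ge K^{-1/p}$, hence the lower bound in assertion 3. For the upper bound let $w=w_B(f)$. For $s\in[0,\infty]$ define $w^{[s]}$ by the coordinates
\[
w^{[s]}_i=w_i\min\{1,\max\{0,s-i+1\}\},\qquad i\ge1 .
\]
This is a continuous path from $0$ to $w$ along which every coordinate is monotone. Choose $0=s_0\le\dots\le s_K=\infty$ with $\n{w^{[s_j]}}^p=(j/K)\n{w}^p$, and let $R(f)$ consist of the midpoints $\frac12(w^{[s_{j-1}]}+w^{[s_j]})$. Since $(y-x)^p\le y^p-x^p$ for $0\le x\le y$, each chord has length at most $K^{-1/p}$. By monotonicity of the coordinates, every point of the path is within distance $\frac12K^{-1/p}$ of $R(f)$. For a fixed integer $n$, (\ref{weak}) shows that $w^{[n]}\to u^{[n]}$ in norm as $f\to Gu$. Therefore
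\[
E_R(u)\le\tfrac12K^{-1/p}+\n{u-u^{[n]}},
\]
and we let $n\to\infty$.

The modulus of convexity of $L^p$ is at least $ct^r$, with $r=\max\{2,p\}$ and some $c>0$ \cite{Han}. In the situation of (\ref{ukk}) this gives $\n{u}\le\liminf\n{\frac12(w_n+u)}\le1-ct^r$. So the upper bound in assertion 4 follows from Lemma \ref{kk}. For $p\ge2$ the lower bound is obtained as in $\ell^p$, with normalized functions of disjoint supports in place of $\mathbf e_n$. For $p<2$ let $S_k\subset B$ be the set of dyadic step functions with $\n{u}_{L^2}^2\le1-k/K$. Adding to $u\in S_{k+1}$ the $n$-th Rademacher function multiplied by $K^{-1/2}$, we obtain for large $n$ elements of $S_k$ which tend weakly to $u$ and have distance $K^{-1/2}$ from it. Hence $\sigma_K\ge K^{-1/2}$.

In $L^\infty$ let $S$ be the set of functions with values $\pm1$. Changing the sign of $u\in S$ on $(0,1/n)$ gives a sequence in $S$ which tends weak$^*$ to $u$ and has distance 2 from it. Hence $D_s(S)=S$ for $s<2$, so that $\sigma_K=2$ and $\eps_K\ge1$.
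\end{proof}

\begin{remark}
For $p=2$, assertion 3 shows that (\ref{main}) holds with the same constant for every injective completely continuous nonlinear operator on a ball of an infinite-dimensional separable Hilbert space. For $p=1$ it shows that the bound $1/(2K)$ in Theorem \ref{power} is attained.
\end{remark}

We conclude with a summary. For a linear ill-posed problem in Hilbert space, no list of fixed length converges on a ball, but any prescribed limiting error $\eps$ is reached with $\lceil\rho^2/(4\eps^2)\rceil$ candidates, and not with fewer. The chord rule finds such a list from the Tikhonov path, using neither the noise level nor the smoothness of the solution. For the operators of Theorem \ref{banach} the number of candidates is determined by the geometry of the solution space alone. The lower bounds concern arbitrary noise or Gaussian noise of unknown covariance. They do not exclude shorter lists for restricted noise such as the white noise used in the experiments of \cite{RH20}, and we have not compared the chord rule numerically with the local minimizers of $\psi_{\rm Q}$.

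\end{document}
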